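# An Even-Split Law for the Annealed "Neural-Gas" Network on Well-Separated Binary Hierarchies of Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural-gas network is trained with a shrinking neighborhood range, in the expectation that this annealing avoids poor local minima of the distortion error. In this paper we determine where the annealing leads when the data form a finite or infinite binary hierarchy of clusters, in any dimension, with gaps at least 1000 times the cluster diameters. We treat the on-line algorithm with its original schedule, an initial range proportional to the number $N$ of reference vectors, and any run length that is superlogarithmic and subexponential in $N$. It is shown that, as $N\to\infty$, every cluster of depth $\ell$ receives the fraction $2^{-\ell}$ of the reference vectors, whatever its probability. On a Cantor set of this kind the network therefore learns the measure of maximal entropy, and for generic self-similar distributions its distortion exceeds the optimum by an unbounded factor. For small step sizes and a start at the data mean, we also prove obstructions for every prescribed schedule and every monotone neighborhood function. In particular, there are $K$ equally likely clusters on the line that, with high probability, are not all found by fewer than $2^{K-1}$ reference vectors.**

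## I. Introduction

Vector quantization represents a probability distribution $P$ with compact support $V\subset\mathbb R^D$ by reference vectors $w_1,\dots,w_N$. The quality of the representation is measured by the distortion error

$$E=\int \min_i|v-w_i|^2\,dP(v), \tag{1}$$

whose minimum we denote by $E_0$. If $P$ has a density, Zador's theorem [2], [3, Thm. 6.2] states that, with a constant $Q_D>0$,

$$N^{2/D}E_0\to Q_D\Big(\int P(v)^{D/(D+2)}\,dv\Big)^{1+2/D}. \tag{2}$$

Gradient descent on (1) is easily trapped in local minima. Martinetz, Berkovich, and Schulten [1] proposed the "neural-gas" network as a remedy. Every sample moves all reference vectors, by amounts that decay with their distance rank, and the range of this decay is lowered gradually. Their aim was near-optimal distortion without prior knowledge of the data. They gave a continuum argument for the optimal "magnification law," by which the density of reference vectors is proportional to $P^{D/(D+2)}$. They tested the network on separated clusters and on a fractal attractor.

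The continuum argument assumes smooth positive densities, so it covers neither of these two situations. The same holds for later work on magnification control [4]. Rigorous results on the continuum gradient flow of the quantization error [5], [6] also concern densities without gaps. Cottrell *et al.* [7] proved convergence of a batch version of the network, without a bound on the quality of the limit.

Closest to our question are Witoelar *et al.* [8]. They used methods of statistical physics to study a few reference vectors on two Gaussian clusters, and found the network robust to initialization but not always optimal. Parigi *et al.* [9] observed effects of shape that the magnification law does not explain. For the EM algorithm, Jin *et al.* [10] proved failure from random initialization on recursively nested clusters. We use a similar geometry, but their mechanism, a poor initial allocation, is what annealing is meant to remove. To our knowledge, no earlier theorem identifies the outcome of annealing a large neural-gas network on clustered or fractal data.

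## II. The Algorithm and the Data

In this paper we 1) determine that outcome for well-separated binary hierarchies, 2) bound its cost in distortion from below, and 3) show that, for small step sizes and a central start, other schedules meet a similar obstruction.

Let $v_0,v_1,\dots$ be independent samples from $P$. At time $t$, sort the reference vectors by their distance to $v_t$, breaking ties by index, and let $k_i\in\{0,\dots,N-1\}$ be the rank of $w_i$. The adaptation step is

$$w_i\leftarrow w_i+a_t(k_i)(v_t-w_i),\qquad t=0,\dots,t_{\max}-1. \tag{3}$$

Until Section V we use the schedule of [1],

$$a_t(k)=\epsilon_te^{-k/\lambda_t},\qquad \lambda_t=\lambda_0(\lambda_f/\lambda_0)^{t/t_{\max}},\qquad \lambda_0=\kappa N. \tag{4}$$

The step sizes $\epsilon_t\in[\epsilon_f,1]$ are deterministic, and $\kappa,\lambda_f,\epsilon_f>0$ are fixed. The time-series experiment of [1] has $\kappa=1/3$. The run length may depend on $N$ in any way such that

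$$t_{\max}/\ln N\to\infty,\qquad (\ln t_{\max})/N\to0. \tag{5}$$

The initial vectors are arbitrary points of a fixed bounded convex set containing $V$.

We call $V$ a *binary hierarchy* if it is the root of a finite or infinite tree of nonempty compact sets, called *clusters*, with the following property. Every cluster is either a leaf or the union of two disjoint children $A,B$ with

$$\max(\operatorname{diam}A,\operatorname{diam}B)\le\delta\operatorname{dist}(A,B),\qquad\delta=10^{-3}. \tag{6}$$

Nothing is assumed about the shape of a leaf or about $P$ inside it. Every cluster has positive probability because $V$ is the support of $P$. We write $\ell(A)$ for the depth of $A$, with $\ell(V)=0$, and put

$$d_A(w)=\operatorname{dist}(w,\operatorname{conv}A),\qquad n_A(r)=\#\{i:d_A(w_i)\le r\}.$$

## III. The Even-Split Law

*Theorem 1:* Let $P$ be any distribution whose support is a binary hierarchy in $\mathbb R^D$, and run (3) under (4) and (5). For every cluster $A\ne V$ and every $0<\rho\le\frac12\operatorname{dist}(A,V\setminus A)$, the final reference vectors satisfy

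$$n_A(\rho)/N\to2^{-\ell(A)}\quad\text{in probability as }N\to\infty. \tag{7}$$

The proof is given in Appendix II.

Annealing thus makes the allocation independent of the initialization, and every cluster is found, however small its probability. But the allocation is also independent of $P$. If the tree has no leaves, $V$ is a Cantor set, and the empirical distribution of the reference vectors converges weakly, in probability, to the measure with masses $2^{-\ell(A)}$. When $V$ is a repeller on which a map acts as the binary shift, this is the measure of maximal entropy. The network learns it regardless of which fully supported measure supplies the samples.

The mechanism can be described informally. Let $T$ be the number of steps in which $\lambda$ falls by a factor $e$. A sample from a cluster $A$ that holds $m$ vectors moves an outside vector by about $e^{-m/\lambda}$. A run of about $e^{m/\lambda}$ consecutive samples from $A$ captures that vector. Such runs cease to occur when $m/\lambda\approx\ln\ln T$, and the value of $P(A)$ changes this threshold only by an additive constant. Of two siblings, the one with fewer vectors is therefore the last that can take vectors from the other.

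The main difficulty arises for $D\ge2$. Many vectors can take turns at the lowest available rank and cross the gap together, so a transfer may overshoot. We show that a harmful overshoot costs an extra factor of order $N/\lambda$ in the exponent of its probability. A nearly even distribution can be produced at an extra factor of only $\sqrt{N/\lambda}$. The schedule passes through a window in which the second event still occurs and the first no longer does.

## IV. Consequences for the Distortion Error

For a self-similar distribution generated by two similarities with disjoint images, ratios $r_0,r_1$, and probabilities $p_0,p_1>0$, Graf and Luschgy [3, Sec. 14] proved that $N^\nu E_0$ stays between two positive constants, where $\nu>0$ solves

$$(p_0r_0^2)^{1/(1+\nu)}+(p_1r_1^2)^{1/(1+\nu)}=1. \tag{8}$$

*Corollary:* Under the assumptions of Theorem 1, the following hold in probability.

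1) Let the tree be finite and let $P$ have a density. Let $\pi_A$ be the share of the leaf $A$ in $\int P^{D/(D+2)}$. Then

$$E/E_0\ge\sum_{\text{leaves }A}\pi_A\big(2^{\ell(A)}\pi_A\big)^{2/D}-o(1). \tag{9}$$

The sum exceeds $1$ unless $\pi_A=2^{-\ell(A)}$ for every leaf.

2) Let $P$ be self-similar as above, with its cylinder sets as clusters. If $p_0r_0^2\ne p_1r_1^2$, then $E/E_0\to\infty$.

*Proof:* Fix a finite partition of $V$ into clusters. By Theorem 1, with probability tending to one, the vector nearest to any $v\in A$ has $d_A\le\frac12\operatorname{dist}(A,V\setminus A)$. Hence $A$ is quantized by at most $(2^{-\ell(A)}+o(1))N$ vectors. Applying (2) to each leaf gives (9), and Jensen's inequality gives the last assertion of 1).

For 2), use the cylinders of depth $\ell$. Each carries a scaled copy of $P$ and uses at most $2^{1-\ell}N$ vectors. Thus

$$E/E_0\ge c\,\big[2^\nu(p_0r_0^2+p_1r_1^2)\big]^\ell,$$

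with $c>0$ independent of $\ell$. The bracket exceeds $1$ by (8) and strict convexity, and $\ell$ is arbitrary. ∎

For $K$ identical squares in the plane that form a binary hierarchy, the sum in (9) is $K^{-2}\sum_A2^{\ell(A)}$. It equals $1$ only for a complete binary tree. With $K=15$, the number of squares used in [1], it exceeds $1$ for every tree, and it exceeds $218$ for the tree that splits off one square at a time.

## V. Other Schedules and Neighborhood Functions

The next two theorems hold for finite networks and finite times. We allow any deterministic rule (3) with

$$\epsilon_t\ge a_t(0)\ge\dots\ge a_t(N-1)\ge0,\qquad 1\ge\epsilon_0\ge\epsilon_1\ge\dots>0. \tag{10}$$

This includes Gaussian neighborhoods and repeated widening of the range. The probability bounds are useful when the step sizes are small. For example, if $\epsilon_t\le\epsilon/\ln(t+3)$, the failure probabilities below tend to zero with $\epsilon$, uniformly in $t_{\max}$.

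*Theorem 2:* Let $V=A\cup B\subset\mathbb R^D$ and $p=\min(P(A),P(B))>0$. Suppose that the centroids of $A$ and $B$ are at distance $1$ and that both diameters are at most $p/200$. Let $x$ be the coordinate along the line through the centroids, equal to $0$ and $1$ at them. Start $N=2m+1$ vectors at the mean of $P$ and use any rule (10). With probability at least $1-17\sum_te^{-p^2/(24\epsilon_t)}$, the following hold at all times.

1) At most $m$ vectors have $x<p/8$, and at most $m$ have $x>1-p/8$.

2) If $a_t(k)=\epsilon_te^{-k/\lambda_t}$ with $\lambda_t$ nonincreasing, at least $m/(4\ln(32t_{\max}/p))$ vectors have $p/16\le x\le1-p/16$.

Thus neither cluster ever receives half of the vectors or more. Under 2), the fraction stranded in the gap decays at best like $1/\ln t_{\max}$.

*Theorem 3:* Let $V\subset[0,1]$, $0<r\le1/12$, and $A_\ell=V\cap[0,r^\ell]$. Suppose that, for $0\le\ell<n$,

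$$A_\ell\setminus A_{\ell+1}\subset[r^\ell/2,r^\ell],\qquad P(A_\ell\setminus A_{\ell+1})\ge12rP(A_\ell)>0.$$

Start the vectors anywhere in $[3r,1]$, for example at the mean, and use any rule (10). With probability at least $1-3n\sum_te^{-r^2/\epsilon_t}$, the interval $[0,2r^\ell]$ contains at most $\lfloor N/2^\ell\rfloor$ vectors, at all times and for all $\ell\le n$.

Both theorems are proved in Appendix III.

As a first example, take $r=1/(12K)$ and place $K$ narrow, equally likely clusters just left of $1,r,\dots,r^{K-2}$ and just right of $0$. If $N<2^{K-1}$, the last cluster is never reached on the event of Theorem 3. For $K\le N<2^{K-1}$, the ratio $E/E_0$ then becomes arbitrarily large as the clusters shrink.

As a second example, take the self-similar distribution on $[0,1]$ generated by $x\mapsto x/24$ and $x\mapsto1-r_1(1-x)$, with equal probabilities and $r_1\le1/2$. With $n=\lfloor\log_2N\rfloor+1$, the event of Theorem 3 gives $E\ge1152^{-n}\ge N^{-11}/1152$. The optimal exponent $\nu$ in (8) tends to infinity as $r_1\to0$. The loss can therefore exceed any prescribed power of $N$.

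## VI. Discussion

On well-separated binary hierarchies, the annealed neural-gas network divides its reference vectors evenly at every branching. This is the optimal allocation for a complete tree of identical clusters. On other hierarchies it can be arbitrarily poor. The magnification law of [1] may still hold inside a cluster, but in general it fails between clusters.

The results have limits. The constant in (6) has not been optimized. The small parameter in the proof of Theorem 1 is $1/\ln\ln T$, so that proof gives no useful bound for a network of practical size. Theorems 2 and 3 apply to finite networks but require small steps and a central start. We do not cover general arrangements of clusters, such as the random placements in [1], or connected attractors such as that of the Mackey–Glass equation. Whether the allocation among separated clusters is independent of $P$ for general arrangements remains open.

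## Appendix I

We use a standard exponential drift estimate of the kind developed by Hajek [11]. The comparison of exponential costs in Appendix II follows the general approach of Freidlin and Wentzell [12], but uses none of their theorems.

Let $Z_t$ be a real function of $v_0,\dots,v_{t-1}$, let $H>0$, and let $u_t>0$ be deterministic and nonincreasing. Call a time $t$ *favorable* if, given the past, $Z_{t+1}-Z_t\ge X(v_t)$ for a function $X$ with

$$|X|\le u_t,\qquad\int X^2dP\le u_t\int X\,dP. \tag{11}$$

A *descent starts at* $t$ if $Z_{t+1}\ge H-u_t$ and there is $t'>t$ such that $Z_{t'}\le0$ and all times strictly between $t$ and $t'$ are favorable.

*Lemma 1:* A descent starts at $t$ with probability at most $e^{1-H/u_t}$.

*Proof:* We have $e^{-x}\le1-x+x^2$ for $|x|\le1$. Hence $\int e^{-X/u_t}dP\le1$ at every favorable time after $t$. The process $e^{-Z/u_t}$, started at $t+1$ and stopped at the first unfavorable time, is therefore a supermartingale. The maximal inequality gives the claim. ∎

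To exclude a passage from $Z\ge H$ to $Z\le0$, it suffices to bound the step that leaves $\{Z\ge H\}$, to check that times with $0<Z<H$ are favorable, and to sum over $t$. If $|X|\le Cu$ and $\int X\,dP\ge cu$, then (11) holds with a constant multiple of $u$.

## Appendix II

We prove Theorem 1. Positive constants $c,C$ and implied constants may depend on all fixed data, but not on $N$ or $t$. We abbreviate "with probability tending to one" by "w.h.p."

### A. Reduction to One Branching

Put

$$T=\frac{t_{\max}}{\ln(\lambda_0/\lambda_f)},\qquad\Lambda=\ln\ln T,\qquad\beta_t=\frac N{\lambda_t}=\frac{e^{t/T}}\kappa.$$

By (5), $T\to\infty$ and $\Lambda=O(\ln N)$. Let $t_e\le t_{\max}$ be the last time with $\lambda_t\ge1$. For $t\le t_e$,

$$\sum_{k\ge x}a_t(k)\le2\epsilon_t\lambda_te^{-x/\lambda_t}. \tag{12}$$

For $v\in A$ we have $d_A(w)\le|w-v|\le d_A(w)+\operatorname{diam}A$. By convexity, such a sample multiplies $d_A(w_i)$ by at most $1-a_t(k_i)$.

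*Claim:* Let $F$ be a cluster, $\sigma=2^{-\ell(F)}$, and $\gamma,\rho>0$. Then w.h.p.

$$n_F(\rho)\ge(\sigma-\gamma)N\quad\text{at all times }t\le t_e\text{ with }\sigma\beta_t\ge1.5\Lambda. \tag{13}$$

The claim implies the theorem. Partition $V$ into the clusters of depth $\ell$ and the leaves of smaller depth, and take $\gamma,\rho$ small. Since $\beta_{t_e}$ is of order $N$, (13) applies to these clusters at time $t_e$.

If $t_e<t_{\max}$, then $\lambda_t\le2$ from $t_e$ on. As long as the vectors counted in (13) stay within $2\rho$ of their convex hulls, samples from other clusters give them rank at least $2^{-\ell-1}N$. These samples move them by a total of $O(t_{\max}e^{-cN})=o(1)$, so they do stay. This proves the lower bounds in (7). The upper bounds follow because the shares sum to one.

We prove the claim by induction on the depth. During the first $T$ steps all $a_t(k)$ are at least $\epsilon_fe^{-e/\kappa}$. Afterwards all $d_V(w_i)$ are $o(1)$, which proves the claim for the root.

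Assume the claim up to the depth of $F$, and let $A,B$ be the children of $F$. Rescale so that $\operatorname{dist}(A,B)=1$. By (6),

$$d_A+d_B\ge1-2\delta\ \text{ everywhere},\qquad d_A+d_B\le1+4\delta\ \text{ where }d_F\le\delta. \tag{14}$$

Fix $\gamma\le\sigma/20$ and $\rho\le\delta/4$, and put

$$s=\sigma/2-\gamma,\qquad S=sN,\qquad G=\gamma N.$$

Let $t_0$ be the first time with $e^{s\beta_t}\ge\Lambda^{-3/4}\ln T$. From now on all times lie in $[t_0,t_e]$. There $\lambda_t=o(N)$ and $\sigma\beta_t\ge1.5\Lambda$.

The siblings of $F$ and of its ancestors partition $V\setminus F$. Each has share at least $\sigma$. Each lies at some distance $g\ge1/\delta$ from $F$ and has diameter at most $\delta g$. The induction hypothesis therefore gives, w.h.p. and at all times,

$$n_F(\delta)\ge2S+G,\qquad n_F(2)\le2S+3G, \tag{15}$$

$$\text{samples outside }F\text{ give rank}\ge2S\text{ to every vector with }d_F\le2. \tag{16}$$

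Below we consider only times up to the first failure of (15) or (16).

Let $p=\min(P(A),P(B))$ and $\xi=\delta\gamma$. Put $\rho_1=e^\xi\rho$, $\rho_2=e^{2\xi}\rho\le\delta/2$, and

$$S_A(t)=S+\lambda_t\ln\frac{P(A)}p.$$

This threshold is nonincreasing, is at least $S$, and equals $S+o(N)$. We use three terms for $A$, and likewise for $B$.

- $A$ is *full* if $n_A(\rho_1)\ge S_A(t)$.
- $A$ is *stocked* if $n_A(\rho_2)\ge S_A(t)$.
- $A$ is *$M$-shielded* if every sample outside $A$ gives rank at least $M$ to every vector with $d_A\le3\delta$.

Finally, let $t'\le T^2$, and suppose that $x_t\ge\omega e^{(t-t')/T}\ln T$ for $t\ge t'$, where $\omega\to\infty$. Summing over blocks of length $T$ shows that

$$\sum_{t\ge t'}(t+1)e^{-x_t}\to0. \tag{17}$$

This applies to $t'=t_0$ and $x_t=c\beta_te^{s\beta_t}$, with $\omega$ of order $\Lambda^{1/4}$.

### B. A Shielded Cluster Keeps Its Vectors

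*Lemma 2:* Fix $0<r_1<r_2\le\delta$ and $c_0>0$. Let $m\ge1$ be an integer and $M\ge m+c_0N$. Consider the event that, at or after time $t'$, the network passes from $n_A(r_1)\ge m$ to $n_A(r_2)<m$ by steps before each of which $A$ is $M$-shielded. Its probability is at most $\sum_{t\ge t'}\exp(1-ce^{M/\lambda_t})$.

*Proof:* Let $Q$ be the $m$th smallest of the $d_A(w_i)$, let $H=(r_2-r_1)/2$, and put

$$W=\frac1N\sum_i\Big(1-\frac{d_A(w_i)}{3\delta}\Big)_+,\qquad Z=(r_2-Q)_+-H(1-W).$$

If $Q\le r_1$ then $Z\ge H$, and if $Q\ge r_2$ then $Z\le0$. At a shielded time, a sample outside $A$ lowers $Z$ by $O(e^{-M/\lambda_t})$. A sample $v\in A$ neither raises $Q$ nor lowers $W$.

Suppose $0<Z<H$, so that $r_1<Q<r_2$. Put $m_1=m+c_0N/2$, and consider $m$ vectors with $d_A\le Q$. If $v\in A$ gives all of them rank below $m_1$, then $Q$ falls by at least $ce^{-m_1/\lambda_t}$. Otherwise all vectors of rank below $m_1$ lie within $2\delta$ of $v$. At least $c_0N/2$ of these have $d_A>r_1$, so $W$ rises by at least $ce^{-m_1/\lambda_t}$.

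Since $(M-m_1)/\lambda_t\to\infty$, the time is favorable at the scale $Ce^{-M/\lambda_t}$. Lemma 1 applies. ∎

### C. Both Children Are Filled Once

*Lemma 3:* W.h.p., $A$ and $B$ are simultaneously full at some time in $[t_0,t_0+T/\Lambda]$.

*Proof:* Cut this interval into $T^{1-o(1)}$ blocks of $\lceil\ln T\rceil$ steps. For one block, let $\lambda$ and $m$ be the initial values of $\lambda_t$ and $\lceil\max(S_A,S_B)\rceil$. Put $q=\lceil\lambda\rceil$, $b=e^{-m/\lambda}$, and $\theta=1/\Lambda$. Then $b$ is of order $\Lambda^{3/4}/\ln T$. Throughout the block, $a_t(k)=(1+o(1))\epsilon_te^{-k/\lambda}$ uniformly in $k$.

Choose $y_A\in A$ such that the ball of radius $r\le1$ about $y_A$ has probability at least $cr^D$. Such a point is the limit of nested dyadic cubes, each carrying at least $2^{-D}$ of its predecessor's mass in $A$. Choose $y_B$ likewise.

A *gathering* at $y\in\{y_A,y_B\}$ is a run of samples in two stages. The first consists of $\lceil\Lambda^{-1/2}/b\rceil$ samples within $b^2$ of $y$. The second consists of $\lceil C_1/b\rceil$ samples within $\theta$ of $y$. For a large constant $C_1$, a gathering has the following properties.

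G1) Afterwards, $m$ vectors lie within $\rho/2$ of $y$.

G2) If fewer than $S+G/4$ vectors lie within $0.7$ of $y$ beforehand, fewer than $S+G/2$ lie within $0.6$ afterwards.

G3) Otherwise, every vector farther than $0.9$ from $y$ moves by $o(1)$.

To prove G1), let $r_1\le\dots\le r_N$ be the distances to $y$. A step multiplies the $k$th smallest distance to the sample by exactly $1-a_t(k-1)$. The first stage therefore changes $r_k$ into

$$r_k'=r_k\prod_t(1-a_t(k-1))+O(b).$$

Hence $r_k'=r_k+o(1)$ for $k\ge m$. If $r_m>\rho/2$, then also $r'_{m+q}-r'_m\ge c\Lambda^{-1/2}$, because $a_t(m-1)-a_t(m+q-1)\ge cb$.

After the first stage, let $I$ be the $m$ nearest vectors and $J$ the vectors in places $m+q,\dots,N$. If $I$ ever lies within $\rho/2$ of $y$, it stays there. Until then, consider

$$U=\max_I|w_i-y|-\theta,\qquad U'=\min_J|w_i-y|+\theta.$$

Initially $U'/U\ge1+c\Lambda^{-1/2}$. This inequality implies $U'-U>4\theta$, so every sample of the second stage ranks all of $I$ before all of $J$. Let $a^*$ be the smallest step size in $I$. Then $a^*\ge a_t(m+q)\ge cb$. The step multiplies $U$ by at most $1-a^*$ and $U'$ by at least $1-a^*$. The inequality therefore persists, and $U$ contracts geometrically. This proves G1) for large $C_1$.

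Throughout the second stage, a vector of $J$ farther than $\rho$ from $y$ has rank at least $m$. By (12), the sum $\sum_J(|w_i-y|-\rho)_+$ falls by $O(\lambda)=o(N)$ in total, and none of its terms increases. Thus only $o(N)$ vectors of $J$ pass from beyond $0.65$ to within $0.6$. Together with $r_k'=r_k+o(1)$, this proves G2).

In G3), the vectors within $0.7$ stay there. Vectors beyond $0.8$ then have rank at least $S+G/4$ and move by a total of $O(b^{-1}e^{-(S+G/4)/\lambda})=o(1)$.

Now suppose that a block begins with gatherings at $y_A,y_B,y_A$, which fit into it for large $N$. If G3) applies to the second gathering, both children are full after it. Otherwise G2), (14), and (15) show that at least $S+G/2$ vectors then lie within $0.7$ of $y_A$. So G3) applies to the third gathering, and both children are full after that one.

Since $\ln(1/b)=O(\Lambda)$, this pattern of samples has probability at least

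$$\exp\big(-C\sqrt\Lambda/b\big)\ge\exp\big(-C'\Lambda^{-1/4}\ln T\big)=T^{-o(1)}.$$

The blocks are independent, so w.h.p. the pattern occurs in one of them. ∎

### D. Excluding an Overshoot

Put $R=1-10\delta$, $L=\ln(R/\rho)$, and $H=12\delta G$. Define

$$\phi(r)=\min\{L,(\ln(R/r))_+\},\qquad Y_B=\sum_i\phi(d_B(w_i))-LS,$$

and define $Y_A$ likewise. The next two lemmas also hold with $A$ and $B$ exchanged.

*Lemma 4:* Put $M=S+6\delta G/L$.

1) If $A$ is stocked and $Y_B>H$, then $n_B(R-\delta)\ge M$. Moreover, $A$ is $M$-shielded and $B$ is $S$-shielded.

2) If $Y_B<2H$ and $n_B(\rho_1)\ge S-\delta G/L$, then $n_A(66\delta)\ge S+G/2$. If in addition $A$ is stocked, then $Y_A\ge2H$.

*Proof:* 1) Vectors with $d_A\le\rho_2$ have $d_B>R$, so (15) gives $n_B(R)\le S+3G$. Let $n=n_B(R-\delta)$. Since $\phi(R-\delta)\le2\delta$,

$$12\delta G<Y_B\le(L-2\delta)(n-S)+6\delta G.$$

Thus $n\ge M$. These $n$ vectors lie within $R$ of every $v\in B$, whereas a vector with $d_A\le3\delta$ is at distance at least $1-5\delta$ from $v$. Similarly, at least $S$ vectors lie within $2\delta$ of every $v\in A$. With (16), this gives both shielding statements.

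2) Let $x=52\delta$ and $n=n_B(Re^{-x})$. Then

$$24\delta G>Y_B\ge xn+(L-\xi-x)n_B(\rho_1)-LS\ge x(n-S)-2\delta G.$$

Thus $n<S+G/2$. By (15), at least $S+G/2$ vectors have $d_F\le\delta$ and $d_B>Re^{-x}\ge1-62\delta$. By (14), they have $d_A\le66\delta$.

If $A$ is stocked, then $\phi(66\delta)\ge1$ gives

$$Y_A\ge(S+G/2)+(L-2\xi-1)S-LS\ge G/2-2\delta G\ge2H.\quad∎$$

*Lemma 5:* Put $u_t=\lambda_te^{-S/\lambda_t}$. Suppose that $A$ is stocked and $Y_B>H$.

1) No sample lowers $Y_B$ by more than $Cu_t$.

2) If $n_B(\rho_1)<S-\delta G/L$, every sample from $B$ raises $Y_B$ by at least $\omega u_t$, where $\omega\to\infty$.

3) If $Y_B<2H$ and $B$ is not full, the time is favorable for $Y_B$ at the scale $Cu_t$.

*Proof:* Only vectors with $d_B\le R$ can lower $Y_B$, and only under samples outside $B$. A sample from $A$ gives these vectors rank at least $S_A$. By (12), their step sizes sum to at most

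$$2\epsilon_tu_t\,p/P(A). \tag{18}$$

For a sample outside $F$ the sum is $o(u_t)$, by (16). Since $\phi$ is Lipschitz, 1) follows.

Suppose that $B$ is not full, and let $v\in B$. Among the vectors with $d_B>\rho_1$, take the $\lceil\lambda_t\rceil$ of lowest rank. Their ranks are at most $n_B(\rho_1)+\lambda_t$. They have $d_B\le R$, because by Lemma 4 at least $M>S_B+\lambda_t+1$ vectors lie within $R$ of $v$. Hence $Y_B$ rises by at least

$$\lambda_t\min\{\xi,\ \epsilon_te^{-1-n_B(\rho_1)/\lambda_t}\}\ \ge\ \frac{\epsilon_tu_t\,p}{e\,P(B)}. \tag{19}$$

The left side gives 2). Together, 1) and 2) give 3) when $n_B(\rho_1)<S-\delta G/L$.

In the remaining case of 3), the second part of Lemma 4 applies. Let $v\in A$. Vectors farther than $67\delta$ from $v$ have rank at least $S+G/2$ and lower $Y_B$ by $o(u_t)$. Each other vector moves by at most $67\delta$ times its step size, inside a ball on which $\phi\circ d_B$ is $2$-Lipschitz. By (18), the loss is at most

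$$268\,\delta\,\epsilon_tu_t\,p/P(A)+o(u_t).$$

With (19), the increment of $Y_B$ is bounded below by a function of size $O(u_t)$ whose mean is at least

$$\epsilon_tu_t\,p\,(e^{-1}-0.268)-o(u_t)\ge cu_t.\quad∎$$

We now divide time into *phases*. An $A$-phase begins with $A$ full and $Y_B\ge2H$. It ends at the first time at which $B$ is full and $Y_B<2H$. We call it *regular* if $A$ is stocked and $Y_B>H$ at all of its times, including the last. A $B$-phase is defined symmetrically.

By Lemma 4, a phase of one type can begin at the first time when both children are full. By the same lemma, a phase of the other type begins whenever a regular phase ends.

W.h.p. all phases are regular. To see this, consider the first violation, say in an $A$-phase that began at time $t_*$. There are two cases.

- *$Y_B$ has fallen to $H$ or below.* By Lemma 5, the process $Y_B-H$ has made a descent. Since $H/u_t=12\delta\gamma\beta_te^{s\beta_t}$, Lemma 1 and (17) show that this has probability $o(1)$.

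- *$A$ has ceased to be stocked.* Until then $A$ was $M$-shielded, and $S_A$ is nonincreasing. So the event of Lemma 2 has occurred with $t'=t_*$, $m=\lceil S_A(t_*)\rceil$, and radii $\rho_1,\rho_2$. We have $e^{M/\lambda_t}\ge c\beta_te^{s\beta_t}$. Summing over all possible $t_*$ and using (17) again gives probability $o(1)$.

Thus, w.h.p., every time from $t_0+T/\Lambda$ to $t_e$ belongs to a regular phase. At all these times both children are $S$-shielded.

### E. Completion of the Induction

Let $t_1$ be the first time with $s\beta_t\ge1.1\Lambda$. We show that w.h.p. $n_B(\rho_2)\ge S-G$ at some time in $[t_1,t_1+\sqrt T]$.

If this fails, $B$ is never stocked in the interval. The whole interval then lies in an $A$-phase, and parts 1) and 2) of Lemma 5 apply at every step. On this interval,

$$u_t=(1+o(1))u_{t_1}\ge N(\ln T)^{-2}.$$

W.h.p. a fraction at least $P(B)/2$ of the samples comes from $B$. Then $Y_B$ grows by at least $N\sqrt T(\ln T)^{-2}$. This is impossible, because the range of $Y_B$ has length at most $LN$.

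Now apply Lemma 2 to $B$, with $t'=t_1$, $m=\lceil S-G\rceil$, shielding level $S$, and radii $\rho_2,2\rho_2$. Since $e^{s\beta_t}\ge(\ln T)^{1.1}e^{(t-t_1)/T}$, (17) shows that w.h.p.

$$n_B(2\rho_2)\ge(\sigma/2-2\gamma)N\qquad\text{for }t_1+\sqrt T\le t\le t_e.$$

This range includes all times $t\le t_e$ with $(\sigma/2)\beta_t\ge1.5\Lambda$, because $s\beta_t\ge1.35\Lambda$ at those times. The same argument applies to $A$. Since $\gamma$ and $\rho$ can be taken arbitrarily small, (13) holds for both children. This proves Theorem 1. ∎

## Appendix III

*Proof of Theorem 2:* Put $\eta=p/200$. All vectors remain in $\operatorname{conv}V$. They are therefore within $\eta$ of the line through the centroids and have $-\eta\le x\le1+\eta$. Let $\Gamma$ be the closed cone of vectors that make an angle of at most $45^\circ$ with the direction from $A$ to $B$.

Number the reference vectors $0,\dots,2m$ by increasing $x$, and let $z$ be the vector with number $j$. Call $j$ a *cut* if $w_i-z\in\Gamma$ for $i>j$ and $w_i-z\in-\Gamma$ for $i<j$. Initially every $j$ is a cut.

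Suppose that $j$ is a cut with $p/16\le x(z)\le1-p/16$, and let $v\in B$. Both $v-z$ and $2v-z-w_i$ have axial component at least $9\eta$ and transverse component at most $4\eta$. They therefore lie in the interior of $\Gamma$. The identity

$$|v-z|^2-|v-w_i|^2=(w_i-z)\cdot(2v-z-w_i)$$

shows that, after relabeling vectors that coincide with $z$, exactly the vectors with $i>j$ rank before $z$. So $z$ has rank $2m-j$. If $a$ and $a_z$ are the step sizes of $w_i$ and $z$, their new difference is

$$(1-a)(w_i-z)+(a-a_z)(v-z).$$

Both terms lie in $\Gamma$ for $i>j$, and both lie in $-\Gamma$ for $i<j$. Hence $j$ remains a cut. The same holds for $v\in A$, where $z$ has rank $j$.

Assume now that $a_t(j)$ and $a=a_t(2m-j)$ differ by a factor of at most $2$. While $p/8<x(z)<p/4$, the increment of $x(z)$ is at least $0.87a$ for $v\in B$ and at least $-0.51pa$ for $v\in A$. This lower bound has mean at least $pa/3$ and absolute value at most $a$. Also, no step changes $x(z)$ by more than $2\epsilon_t$.

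Lemma 1 therefore applies to $Z=x(z)-p/8$, with $H=p/8$ and $u_t=3\epsilon_t/p$. The symmetric argument applies at the other end. Since initially $p\le x(z)\le1-p$, the coordinate $x(z)$ stays in $(p/8,1-p/8)$, except with probability $2e\sum_te^{-p^2/(24\epsilon_t)}$.

For $j=m$ the two step sizes are equal, which proves 1).

For 2), put $L=\ln(32t_{\max}/p)$ and $q=\lfloor m/(4L)\rfloor$. If $q=0$, the middle vector suffices. Otherwise the argument applies to $j=m\pm q$ as long as $\lambda_t\ge3q$, since $e^{2/3}<2$. Afterwards the step sizes of these two vectors are at most $e^{-(m-q)/(3q)}\le e^{-L}$. Each of them then moves by a total of at most $2t_{\max}e^{-L}=p/16$, so both remain cuts. All $2q+1\ge m/(4L)$ vectors numbered from $m-q$ to $m+q$ stay in the stated interval. Adding the failure probabilities of the three cuts completes the proof. ∎

*Proof of Theorem 3:* On the line, (3) preserves the order of the vectors, up to relabeling coincident ones. Write $w_0\le\dots\le w_{N-1}$ and $j_\ell=\lfloor N/2^\ell\rfloor$. We must show that $w_{j_\ell}>2r^\ell$ at all times, for $1\le\ell\le n$.

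Consider a time before the first violation. Fix $0\le\ell<n$, and put $j=j_{\ell+1}$, $a=a_t(j)$, and $Z=w_j/r^{\ell+1}-2$. Initially $Z\ge1$, and a step from $Z\ge1$ leaves $Z\ge1-3\epsilon_t$. If $0<Z<1$, there are three cases.

- A sample from $A_{\ell+1}$ ranks $w_0,\dots,w_{j-1}$ before $w_j$. So $Z$ falls by at most $3a$.

- A sample from $A_\ell\setminus A_{\ell+1}$ ranks every $w_i$ with $i<j$ or $i\ge j_\ell$ after $w_j$. The rank of $w_j$ is thus at most $j_\ell-j-1\le j$. So $Z$ rises by at least $a(1/(2r)-3)$.

- Any other sample lies to the right of $w_j$ and does not lower $Z$.

The resulting lower bound $X$ satisfies

$$|X|\le\frac a{2r},\qquad\int X\,dP\ge3aP(A_\ell),\qquad\int X^2dP\le\frac{a^2P(A_\ell)}{4r^2}.$$

Lemma 1 applies with $H=1$ and $u_t=\epsilon_t/r^2$. Summing over $t$ and $\ell$ proves the theorem. ∎

## References

[1] T. M. Martinetz, S. G. Berkovich, and K. J. Schulten, "'Neural-gas' network for vector quantization and its application to time-series prediction," *IEEE Trans. Neural Networks*, vol. 4, 1993.

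[2] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[3] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730. Springer, 2000.

[4] T. Villmann and J. C. Claussen, "Magnification control in self-organizing maps and neural gas," *Neural Computation*, vol. 18, 2006.

[5] E. Caglioti, F. Golse, and M. Iacobelli, "A gradient flow approach to quantization of measures," arXiv:1412.8713, 2014.

[6] M. Iacobelli, F. Patacchini, and F. Santambrogio, "Weighted ultrafast diffusion equations: From well-posedness to long-time behaviour," arXiv:1808.07743, 2018.

[7] M. Cottrell, B. Hammer, A. Hasenfuss, and T. Villmann, "Batch and median neural gas," *Neural Networks*, vol. 19, 2006.

[8] A. Witoelar, M. Biehl, A. Ghosh, and B. Hammer, "Learning dynamics and robustness of vector quantization and neural gas," *Neurocomputing*, vol. 71, 2008.

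[9] G. Parigi, A. Pedrini, and M. Piastra, "Some further evidence about magnification and shape in neural gas," arXiv:1503.08322, 2015.

[10] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," arXiv:1609.00978, 2016.

[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.
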